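# Detecting multiple change points under heavy tails: the shortest spacing for a pulse built from $d$ moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PULSE criterion of Zhao, Zhu and Zhu thresholds a ridge ratio of two moving averages, and its theory requires the spacing of change points to be of larger order than $n^{1/2}(\log n)^2$. We determine how far this spacing can be reduced. Consider i.i.d. centred errors with tails bounded by $x^{-p}$, $p>2$, and a bounded number of mean changes whose sizes are bounded below. Allow any criterion that thresholds a function of $d$ linear filters reaching no further than the minimal spacing. Some such criterion counts the changes consistently and locates them with error $O_p(1)$, uniformly over these error laws, if and only if the spacing is of larger order than
$$n^{2/\{d(2p-1)+1\}}.$$
The same condition decides whether such a criterion can have a pulse at every change point and no false pulse. For $p=4$, the pulse threshold is $n^{1/4}$ for the original statistic and $n^{2/15}$ for the best ridge ratio. The lower bound holds for arbitrary filters, even under a known Student law. It is attained by asking interleaved, exponentially weighted averages to agree. We also treat weak signals and a growing number of filters.

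## 1. Introduction

Locating changes in the mean of a long sequence is a classical problem, going back to Page (1954). Under Gaussian errors, the smallest detectable spacing and the best localization rate are well understood (Verzelen et al., 2023). When the errors have only $p$ moments, the available methods fall roughly into two groups.

The first group uses moving sums (MOSUM) of the raw observations. Eichinger and Kirch (2018) require a bandwidth of larger order than $n^{2/p}\log n$. For regularly varying errors of index $p$ and changes of fixed size, the multiscale method of Cho and Kirch (2022) requires a spacing slightly above $n^{2/p}$. Zhao, Zhu and Zhu (2020) introduced the PULSE criterion, a ridge ratio of two doubly averaged moving sums that dips at a fixed lag from each change point. Their proof uses a strong approximation corresponding to $p=4$ and needs a spacing of larger order than $n^{1/2}(\log n)^2$. They name short spacing as a limitation of their method and of MOSUM methods generally. For one ordinary moving sum the obstruction is known. Its large deviations come from a single large error (Nagaev, 1979; Mikosch and Račkauskas, 2010), and the largest error, of order $n^{1/p}$, imitates a change in any shorter window.

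The second group treats observations nonlinearly, through bounded losses (Fearnhead and Rigaill, 2019), robust means (Li and Yu, 2021) or medians of many block statistics (Li et al., 2023). Li and Yu (2021) reach a spacing of order $\log n$ with finite variance only. Polynomial spacing is therefore a cost of working with few moving averages, and not a feature of the statistical model.

The PULSE criterion suggests a question between these groups. It combines *two* linear filters through a nonlinear function. How much can the second filter achieve, and how much can $d$ filters achieve?

In this paper we answer this question when the number of changes is bounded and their sizes are bounded below. For criteria that have a pulse at each change point, or that locate the changes with error $O_p(1)$, the critical spacing is exactly $n^{\theta_d}$, where
$$\theta_d=\frac{2}{d(2p-1)+1}.$$
Thus $\theta_1=1/p$, while a ridge ratio can reach $\theta_2=2/(4p-1)$. The original PULSE statistic has exponent $1/p$, so it does not realize this gain. We know of no earlier sharp result for $d\ge2$.

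Splitting a window among $d$ filters, so that a false detection needs several outliers, is the idea behind the median of means (Nemirovsky and Yudin, 1983). Counting outliers suggests the exponent $1/\{d(p-1)+1\}$, but the true exponent is smaller when $d\ge 2$. At a real change the filters also agree to high precision, and exponential weights make this agreement improbable for outliers under every error law in the class.

Lower bounds based on one large coordinate are known for the empirical mean (Catoni, 2012) and for linear sketches (Andoni et al., 2013). Here we must show that $d$ outliers can imitate a change through any $d$ filters, and find the exact order of the probability that they do. We use a variant of the change of basis of Lewis (1978) and a density bound of Rudelson and Vershynin (2015).

Section 2 defines the class of criteria, constructs the optimal one and states the main results. Section 3 concerns weak signals. Section 4 drops the requirement on locations and lets $d$ grow. Section 5 discusses what remains open. The Appendix contains all proofs.

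## 2. Methodological Development

### 2.1 Notations

Let
$$X_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n.$$
The mean is constant on each segment $(z_k,z_{k+1}]$, where $0=z_0<z_1<\dots<z_{K+1}=n$. Write $\beta_k=|\mu_{z_k+1}-\mu_{z_k}|$. Let $\mathcal M_n$ be the set of mean vectors with
$$0\le K\le \bar K,\qquad \min_k(z_{k+1}-z_k)\ge\alpha^*,\qquad \min_k\beta_k\ge\nu .$$
Throughout, $\bar K\ge1$, $0<\nu\le1$, and $\alpha^*\le n/4$ is a positive integer. In asymptotic statements $\alpha^*\to\infty$, and convergence is uniform over $\mathcal M_n$.

Fix $p>2$. The errors are i.i.d. with a law in
$$\mathcal F_p=\{E\varepsilon=0,\ \Pr(|\varepsilon|>x)\le x^{-p}\text{ for all }x>0\}.$$
Their variance is at most $\sigma^2=p/(p-2)$. After rescaling, every centred law with a finite $p$th moment belongs to $\mathcal F_p$. A law in $\mathcal F_p$ is of *Student type* if, for some $b>0$, it has a density with
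$$b(1+|x|)^{-p-1}\le f(x)\le 1/b .$$
A rescaled $t_p$ law is an example. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $d$ and, in lower bounds, $b$.

A *criterion of order $d$* consists of a threshold $\tau$ and an objective function
$$T_n(i)=\Phi\Big(\sum_{j=1-\alpha^*}^{\alpha^*}w_jX_{i+j}\Big),\qquad \alpha^*\le i\le n-\alpha^*,\tag{2.1}$$
where $w_j\in\mathbb R^d$ and $\Phi:\mathbb R^d\to\mathbb R$ is Borel. These objects are non-random and otherwise arbitrary. They may depend on $n$, $\alpha^*$ and $\nu$, and on the error law when only one law is considered. The reach $\alpha^*$ is the largest for which a window centred at any admissible change point stays in the sample and meets no other change.

An index $i$ with $T_n(i)<\tau$ is an *alarm*. An estimator based on the criterion divides the alarms into $\hat K$ nonempty groups, by any rule, and reports one alarm from each: $\hat z_1<\dots<\hat z_{\hat K}$. We consider two goals.

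- The *pulse property*: with probability tending to one, every change point is an alarm and every alarm is within distance $\alpha^*$ of a change point. In particular, there is no alarm when $K=0$.
- *Optimal estimation*, for fixed $\nu$ and $\bar K$: $\Pr(\hat K=K)\to1$ and $\max_k|\hat z_k-z_k|=O_p(1)$.

A MOSUM with a non-random threshold has order one. The PULSE criterion has order two. Re-indexed so that its dip falls on the change point, it is
$$T_n^\circ(i)=\frac{|\tilde D_n(i-3\alpha_n)|+c_n}{|\tilde D_n(i-\frac32\alpha_n)|+c_n},\qquad 
\tilde D_n(i)=\frac1{\alpha_n^2}\sum_{j=i}^{i+\alpha_n-1}\sum_{l=j}^{j+\alpha_n-1}(X_l-X_{l+\alpha_n}).\tag{2.2}$$
We take its recommended threshold $\tau=1/2$, a ridge $c_n>0$ and an even window $\alpha_n\le\alpha^*/4$.

### 2.2 Criterion Construction

*Interleaved Moving Averages:* Put $a=\lfloor\alpha^*/(4d)\rfloor$ and $\alpha=da$. For $t=0,\dots,d-1$ define
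$$D_n^{(t)}(i)=\sum_{l=1}^a g_l\,\big(X_{i+dl-t}-X_{i+dl-t-\alpha}\big),\qquad g_l=\frac{e^{l/a}}{\sum_{j=1}^ae^{j/a}} .\tag{2.3}$$
The $d$ filters use different residue classes modulo $d$ in the window $(i-\alpha,i+\alpha]$. At a change point they are independent unbiased estimates of the same jump.

*Exponential Weights:* We will raise an alarm only if these estimates are large and nearly equal. The motivation for the weights is as follows. With flat weights, an error law with a distant atom produces equal outliers, and the filters agree automatically. With a general taper, the contributions of two outliers drift relative to each other as the window slides, and they may cross. With exponential weights, the ratio of the contributions depends on the random distance between the outliers. It stays constant as the window slides in steps of $d$, until an outlier passes the centre or an edge.

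*Objective Function:* Let $\bar D_n(i)$ be the average of the $d$ numbers in (2.3), and let $V_n(i)$ be their maximum minus their minimum. Define
$$T_n(i)=\frac{\max\{V_n(i)/\delta,\ c_n\}}{|\bar D_n(i)|+c_n},\qquad c_n=\frac\nu2,\qquad \delta=\frac{\omega}{\nu\sqrt a},\tag{2.4}$$
where the tolerance $\omega$ satisfies $1\le\omega\le\nu\sqrt a/6$. This is a criterion of order $d$. At the population level it equals $1$ on flat stretches and $c_n/(\beta_k+c_n)$ at $z_k$.

*Criterion:* Take $\tau=1/2$. Start a new group whenever two successive alarms are more than $2\alpha$ apart, and report a minimizer of $T_n$ in each group.

**Theorem 2.1.** *Fix $p>2$, $d\ge1$ and $\nu\in(0,1]$.*

*(1) Let $\bar K$ be fixed and $\alpha^*/n^{\theta_d}\to\infty$. If $\omega\to\infty$ slowly enough, criterion (2.4) has the pulse property and achieves optimal estimation, uniformly over $\mathcal F_p$.*

*(2) Let $\bar K$ be fixed. Suppose that, for one fixed law of Student type, some criterion of order $d$ has the pulse property or achieves optimal estimation. Then $\alpha^*/n^{\theta_d}\to\infty$.*

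*(3) Let $\bar K\le(\alpha^*)^{p/2-1}$ be allowed to diverge, and let $\alpha^*/\{n(\log n)^{(d-1)/2}\}^{\theta_d}\to\infty$. Take $\omega$ to be a large constant multiple of $\sqrt{\log n}$. Then, uniformly over $\mathcal F_p$, criterion (2.4) has the pulse property, $\Pr(\hat K=K)\to1$, and $\max_k|\hat z_k-z_k|=O_p(\bar K^{2/p'})$ for every $p'\in[2,p)$.*

Both directions follow from finite-sample bounds involving the same quantity,
$$\Lambda_d=\frac n{\alpha^*}\Big\{\frac{\alpha^*}{(\nu\alpha^*)^p}\Big\}^d\Big\{\frac1{\nu\sqrt{\alpha^*}}\Big\}^{d-1}
=\frac{n}{(\alpha^*)^{1/\theta_d}\,\nu^{d(p+1)-1}} .\tag{2.5}$$
Its three factors are the number of disjoint windows, the chance of $d$ large errors in a window, and the chance that their contributions agree.

**Theorem 2.2.** *(1) For criterion (2.4), put*
$$\epsilon_n=C\Big[\omega^{d-1}\Lambda_d+\frac n{\alpha^*}e^{-\nu^2\alpha^*/C}+\bar K\big\{e^{-\omega^2/C}+(\alpha^*)^{1-p/2}\omega^{-p}\big\}\Big].$$
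*For every law in $\mathcal F_p$ and every mean in $\mathcal M_n$, the following hold with probability at least $1-\epsilon_n$: each change point is an alarm, each alarm is at distance less than $\alpha$ from a change point, and $\hat K=K$. Moreover, for $x>0$ and $p'\in[2,p)$,*
$$\Pr\Big\{\hat K=K,\ \max_k\beta_k^2|\hat z_k-z_k|\le x\Big\}\ge1-\epsilon_n-C_{p'}\bar Kx^{-p'/2}.$$

*(2) Let the error law be of Student type and $\nu^2\alpha^*\ge1$. Take any criterion of order $d$, a location $z$ and an integer $r\ge0$. Suppose that, for each $\beta\in[\nu,2\nu]$, the mean $\mu_i=\beta\,\mathbb I\{i>z\}$ produces an alarm within distance $r$ of $z$ with probability at least $1/2$. Then, under the mean zero,*
$$\Pr(\text{no alarm})\le\exp\Big\{-\frac{\Lambda_d}{C(1+r)^{1+d(p+1)/2}}\Big\}.$$

The original statistic has the same critical spacing as a single filter.

**Proposition 2.1.** *Fix $\nu$, $\bar K$ and a law of Student type. Non-random $\alpha_n$ and $c_n$ that give (2.2) the pulse property exist if and only if $\alpha^*/n^{1/p}\to\infty$.*

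**Remark 1.** For $p=4$, the spacing needed for a pulse thus falls from $n^{1/2}(\log n)^2$ to $n^{1/4}$ by a sharper analysis, and to $n^{2/15}$ by a different choice of the two filters. No function of two filters does better. For $t_3$ errors, which appear in the simulations of Zhao, Zhu and Zhu (2020), the last two exponents are $1/3$ and $2/11$.

**Remark 2.** The maximum in (2.4) is needed only for our bound on the locations. The statements on the pulse and on $\hat K$ also hold with the numerator $V_n(i)/\delta+c_n$. For $d=2$ this version has exactly the PULSE form $(|L_1|+c_n)/(|L_2|+c_n)$, with linear filters $L_1=(D_n^{(0)}-D_n^{(1)})/\delta$ and $L_2=\bar D_n$.

## 3. Weak signals case

Now let $\nu$ depend on $n$ and possibly tend to zero. Once two change points are allowed, every method needs $\nu^2\alpha^*$ to be at least of order $\log(n/\alpha^*)$, even under Gaussian errors (Verzelen et al., 2023). Above that level, the pulse property costs exactly one further condition.

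**Theorem 3.1.** *Fix $p>2$, $d$ and $\bar K$. Assume $\nu^2\alpha^*\to\infty$ and $\nu^2\alpha^*\ge C_0\log(n/\alpha^*)$, where $C_0=C_0(p,d)$ is large enough. A criterion of order $d$ with the pulse property uniformly over $\mathcal F_p$ exists if and only if*
$$\nu^2\alpha^*\Big/\Big\{\frac{n}{(\alpha^*)^{1+d(p-2)/2}}\Big\}^{2/\{d(p+1)-1\}}\longrightarrow\infty .\tag{3.1}$$
*Under (3.1), criterion (2.4) with slowly diverging $\omega$ has this property, and it gives $\Pr(\hat K=K)\to1$ and $\max_k\beta_k^2|\hat z_k-z_k|=O_p(1)$.*

**Remark 3.** Let $\nu^2\alpha^*$ be a large multiple of $\log n$. Up to a logarithmic factor, the critical spacing is then $n^{2/\{2+d(p-2)\}}$. For $d=1$ this is the familiar $n^{2/p}$, so at this signal strength that exponent is not an artefact of strong approximation. For $p=4$ the critical exponents of $n$ are:

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
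| fixed $\nu$ | $1/4$ | $2/15$ | $1/11$ |
| $\nu^2\alpha^*$ a large multiple of $\log n$ | $1/2$ | $1/3$ | $1/4$ |

## 4. Extension

In this section we ask only for the correct number of change points, with no condition on where the alarms fall. We also allow $d$ to depend on $n$.

**Theorem 4.1.** *Fix $p>2$ and $\nu\in(0,1]$.*

*(1) Suppose that a criterion of order $d$ gives $\Pr(\hat K=K)\to1$ uniformly over $\mathcal F_p$. If $d$ is fixed, then $\alpha^*/n^{1/(dp)}\to\infty$. In all cases, $d\ge\log n/\{(p+2)\log\alpha^*\}$ for large $n$.*

*(2) Suppose that $\alpha^*\ge(\log n)^{1+\kappa}$ for a fixed $\kappa>0$. Then some criterion of order $d=O(\log n/\log\alpha^*)$ has the pulse property and gives $\Pr(\hat K=K)\to1$, uniformly over $\mathcal F_p$ and with no restriction on $\bar K$.*

**Remark 4.** In the range of part (2), the number of moving averages needed to count the changes is therefore of exact order $\log n/\log\alpha^*$. Part (2) is the usual median-of-means argument, included to show that the last bound in part (1) has the right order.

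## 5. Discussion

For a bounded number of changes with sizes bounded below, we have found the exact spacing at which $d$ moving averages can produce a pulse or achieve optimal estimation. Two questions are not settled. First, if only $\hat K=K$ is required, the critical exponent lies between $1/(dp)$ and $\theta_d$. These values agree for $d=1$, and they are $1/8$ and $2/15$ for $d=2$, $p=4$. Second, Theorem 2.2(1) gives sufficient conditions when $\bar K$ exceeds $(\alpha^*)^{p/2-1}$, but we have no matching lower bound there.

The lower bounds concern the class (2.1). They do not cover studentization, data-driven ridges, or nonlinear transformations of individual observations. The construction uses independence of the errors and known lower bounds for the spacing and the jumps. We have not studied its numerical performance.

## 6. Appendix

### 6.1 Appendix A: Three lemmas

The first lemma gives the lower bound. It uses the following result of Rudelson and Vershynin (2015, Theorem 1.1). If a random vector $\zeta$ has independent coordinates with densities at most $B$, then its orthogonal projection on any $d$-dimensional subspace has density at most $(C'B)^d$, where $C'$ is absolute. A matrix $L$ with $d$ rows and rank $d$ equals $(LL^\top)^{1/2}O$, where $O$ has orthonormal rows. Hence
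$$\text{the density of }L\zeta\text{ is at most }(C'B)^d\det(LL^\top)^{-1/2}.\tag{A.1}$$

**Lemma 1.** *Let $\varepsilon\in\mathbb R^m$ have i.i.d. coordinates of Student type, and let $U$ be independent and uniform on $[1,2]$. Assume $\rho=\nu\sqrt m\ge1$ and put $q=m(\nu m)^{-p}$. Let $W$ be any $d\times m$ matrix, $s\in[-1,1]^m$, and $A\subset\mathbb R^d$ a Borel set. If $\Pr\{W(\varepsilon+\nu Us)\in A\}\ge\gamma>0$, then*
$$\Pr(W\varepsilon\in A)\ge C^{-1}\gamma^{1+d(p+1)/2}\,q^d\rho^{1-d}.$$

**Proof of Lemma 1.** We have $q=m^{1-p/2}\rho^{-p}\le1$, so the claimed bound decreases with $d$. The case $W=0$ is trivial. Passing to the range of $W$, we may therefore assume that $W$ has rank $d$. Denote its columns by $w_j$ and the Euclidean norm by $|\cdot|$.

**Step 1.** *Choice of coordinates.* The statement is unchanged when $(W,A)$ is replaced by $(GW,GA)$ with $G$ invertible. Choose $G$ to minimize
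$$\sum_j\big(\nu|Gw_j|+\tfrac12|Gw_j|^2\big)-\log|\det G| .$$
A minimizer exists, because this function tends to infinity as $\|G\|\to\infty$ or $\det G\to0$. After the replacement, the identity is a minimizer.

Write $w_j=\lambda_ju_j$ with $\lambda_j\ge0$ and $|u_j|=1$. Setting the derivative at the identity to zero gives
$$\sum_j\pi_ju_ju_j^\top=I,\qquad \pi_j=\nu\lambda_j+\lambda_j^2,\qquad \sum_j\pi_j=d.\tag{A.2}$$
Let $J=\{j:\pi_j\ge1/(2m)\}$. The other indices have total weight at most $1/2$, so
$$\sum_{j\in J}\pi_ju_ju_j^\top\succeq I/2.\tag{A.3}$$
For $j\in J$ we have $\lambda_j\ge1/(4\nu m)$, since otherwise $\pi_j<1/(4m)+1/(16\rho^2m)<1/(2m)$. Therefore
$$\frac{\pi_j}{\lambda_j^2}\le5\rho^2,\qquad \frac{\pi_j}{\lambda_j^p}\le5\rho^2(4\nu m)^{p-2}\le\frac Cq,\qquad j\in J.\tag{A.4}$$

**Step 2.** *The set $A$ has large volume.* Let $v=\nu Ws$ and $R^2=|v|^2+\sum_j\lambda_j^2$. By (A.2), $|v|\le d$ and $R^2\le2d^2$. Let $L$ be $W$ with the column $v$ appended.

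By (A.3) and (A.4), every eigenvalue of $LL^\top$ is at least $1/(10\rho^2)$. The trace is $R^2$, so the largest eigenvalue is at least $R^2/d$. By (A.1), the vector $Y=W\varepsilon+Uv$ has density at most $C\rho^{d-1}/R$.

Put $M=C_1R/\sqrt\gamma$, with a large constant $C_1\ge1$. Since $E|Y|^2\le CR^2$, we have $\Pr(|Y|>M)\le\gamma/2$. Thus $A'=A\cap\{|y|\le M\}$ satisfies $\Pr(Y\in A')\ge\gamma/2$, and
$$\operatorname{vol}(A')\ge C^{-1}\gamma R\rho^{1-d}.\tag{A.5}$$

**Step 3.** *Many sets of $d$ columns are well conditioned.* For $S\subset J$ with $d$ elements, let $\pi_S=\prod_{j\in S}\pi_j$, and let $u_S$ be the matrix with columns $u_j$, $j\in S$. The Cauchy–Binet formula and (A.3) give
$$\sum_S\pi_S(\det u_S)^2\ge2^{-d}.$$
Also $\sum_S\pi_S\le d^d$ and $|\det u_S|\le1$. Hence the family $\mathcal S=\{S:(\det u_S)^2\ge(2d)^{-d}/2\}$ satisfies
$$\sum_{S\in\mathcal S}\pi_S\ge2^{-d-1}.\tag{A.6}$$
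By Cramer's rule, $\|u_S^{-1}\|\le C$ for $S\in\mathcal S$.

**Step 4.** *Summing over the positions of the outliers.* Put $h_j=\lambda_j(1+|\varepsilon_j|)$. For $S\in\mathcal S$ define
$$E_S=\Big\{\Big|\sum_{j\notin S}w_j\varepsilon_j\Big|\le M,\ \ \sum_{j\notin S}h_j^2\le M^2\Big\}.$$
By Markov's inequality, $\Pr(E_S)\ge1/2$ if $C_1$ is large.

On $E_S\cap\{W\varepsilon\in A'\}$ we have $|\sum_{j\in S}u_j\lambda_j\varepsilon_j|\le2M$. Since $\|u_S^{-1}\|\le C$ and $\lambda_j\le M$, it follows that $h_j\le CM$ for $j\in S$, and so $\sum_{j=1}^mh_j^2\le CM^2$. Using $\sum_S\prod_{j\in S}h_j^2\le(\sum_jh_j^2)^d$, we obtain the pointwise inequality
$$\sum_{S\in\mathcal S}\mathbb I\{E_S,\,W\varepsilon\in A'\}\prod_{j\in S}h_j^2\le CM^{2d}\,\mathbb I\{W\varepsilon\in A\}.\tag{A.7}$$

To bound the expectation of the term for $S$, fix errors outside $S$ for which $E_S$ holds. Change variables from $(\varepsilon_j)_{j\in S}$ to $y=W\varepsilon$. The Jacobian of this bijection is at most $\prod_{j\in S}\lambda_j$. For $y\in A'$, the new integrand is therefore at least
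$$\prod_{j\in S}\frac{h_j^2f(\varepsilon_j)}{\lambda_j}\ge\prod_{j\in S}b\,\lambda_j^p\,h_j^{1-p}\ge C^{-1}q^d\pi_SM^{d(1-p)},$$
by (A.4) and $h_j\le CM$. Take expectations in (A.7) and use (A.5) and (A.6):
$$\Pr(W\varepsilon\in A)\ge C^{-1}q^dM^{-d(p+1)}\gamma R\rho^{1-d}.$$
Substituting $M=C_1R/\sqrt\gamma$ and using $R\le\sqrt2\,d$ finishes the proof. $\square$

The second lemma is a form of the Fuk–Nagaev inequality (see Nagaev, 1979). We prove the version that we need.

**Lemma 2.** *Let $\Sigma_k=\sum_{j\le k}b_j\varepsilon_j$, where $|b_j|\le1$ and the errors are i.i.d. with law in $\mathcal F_p$. For $x>0$, $N\ge1$ and $Q=Nx^{-p}$,*
$$\Pr\Big\{\exists k\le N:\ |\Sigma_k|>x,\ \max_{j\le k}|\varepsilon_j|\le x/8\Big\}\le C\{e^{-x^2/(CN)}+Q^2\},\tag{A.8}$$
$$\Pr\Big\{\max_{k\le N}|\Sigma_k|>x\Big\}\le C\{e^{-x^2/(CN)}+Q\}.\tag{A.9}$$

**Proof of Lemma 2.** We may assume $Q<1$. By changing signs, it suffices to treat $\Sigma_k>x$. Put $\zeta_j=\min(b_j\varepsilon_j,x/8)$, so that $E\zeta_j\le0$. Since $e^y\le1+y+y^2$ for $y\le1$, every $h>0$ satisfies
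$$Ee^{h\zeta_j}\le\phi:=1+\sigma^2h^2+h^pe^{hx/8}.$$
Apply the maximal inequality to the supermartingale $\phi^{-k}\exp(h\sum_{j\le k}\zeta_j)$. With $H=hx$, the probability in question is at most
$$\exp\{-H+N\sigma^2H^2/x^2+QH^pe^{H/8}\}.$$
Take $H=\min\{x^2/(2\sigma^2N),\,4\log(1/Q)\}$. The second term is at most $H/2$. The third is at most $Q^{1/2}\{4\log(1/Q)\}^p\le C$. The resulting bound $Ce^{-H/2}$ proves (A.8). Adding $\Pr(\max_j|\varepsilon_j|>x/8)\le8^pQ$ gives (A.9). $\square$

The third lemma shows that an exponentially weighted filter rarely comes close to a prescribed large value. No density is assumed. Let $\eta_u$, $u\in\mathbb Z$, be i.i.d. with law in $\mathcal F_p$, and define
$$Z(h)=\sum_{u=h+1}^{h+a}e^{u/a}\eta_u-e\sum_{u=h+1-a}^{h}e^{u/a}\eta_u,\qquad h=0,\dots,a-1.\tag{A.10}$$

**Lemma 3.** *If $\sqrt a\le\Delta\le|y|/2$, then*
$$\Pr\Big\{\min_h|Z(h)-y|\le\Delta\Big\}\le C\Big\{\frac a{|y|^p}\Big(\frac\Delta{|y|}+\frac1a\Big)+e^{-y^2/(Ca)}\Big\}.$$

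**Proof of Lemma 3.** Call $h$ a hit if $|Z(h)-y|\le\Delta$.

**Step 1.** *The path is covered by few intervals.* Let $\mathcal N$ be the least number of closed intervals of length $2\Delta$ covering $\{Z(h):0\le h<a\}$. The increment $Z(h)-Z(h-1)$ is a combination of $\eta_{h-a},\eta_h,\eta_{h+a}$ with bounded coefficients. These triples are disjoint for $1\le h<a$. Hence $Z(h)-Z(0)$ is a martingale whose final variance is at most $Ca$.

Put $h_0=0$. Let $h_{k+1}$ be the first $h>h_k$ with $|Z(h)-Z(h_k)|>\Delta$, or $a-1$ if there is none. At least $\mathcal N-1$ of the increments between these stopping times exceed $\Delta$ in absolute value. Their orthogonality gives $\Delta^2E(\mathcal N-1)\le Ca$. Thus $E\mathcal N\le C$.

**Step 2.** *A hit needs an outlier in the current window.* Write $F_k=\sum_{u=1}^ke^{u/a}\eta_u$ and $B_k=\sum_{u=1-k}^0e^{u/a}\eta_u$. Then
$$Z(h)=F_{h+a}-(1+e)F_h-eB_{a-h}.$$
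All three sums use only indices in $(h-a,h+a]$, with weights less than $8$. At a hit $|Z(h)|\ge|y|/2$, so one of them exceeds $|y|/16$ in absolute value.

Put $y_*=|y|/1024$. For $-a<u<2a$, let $E_u$ be the event that $|\eta_u|>y_*$ and that $u\in(h-a,h+a]$ for some hit $h$. Applying (A.8) to $F/8$ and $B/8$ with $x=|y|/128$ gives
$$\Pr(\text{some hit})\le\sum_u\Pr(E_u)+C\{e^{-y^2/(Ca)}+(a|y|^{-p})^2\}.$$
The squared term is within the claimed bound, because $a|y|^{-p}\le a/y^2\le\Delta/|y|$.

**Step 3.** *Few positions of the outlier give a hit.* Let $\eta'$ be a further independent copy of the errors. Let $E_u'$ be the event $E_u$ with $\eta_u$ replaced by $\eta'$. It has the same probability as $E_u$ and is independent of $\eta_u$. Since $\Pr(|\eta_u|\le2)\ge3/4$,
$$\Pr(E_u)\le\tfrac43\Pr(E_u',\ |\eta_u|\le2).$$
On the last event $|\eta'|>y_*$, and for some $h$ and some $\chi\in\{1,-e\}$,
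$$|\chi e^{u/a}\eta'+Z(h)-y|\le\Delta+2e^3\le C\Delta.\tag{A.11}$$
Here $Z$ is the original path. It does not depend on $u$ and is independent of $\eta'$.

Fix $Z$, $\chi$ and $\eta'$ with $|\eta'|>y_*$. As $u$ varies, the points $\chi e^{u/a}\eta'$ are at least $y_*/(ea)$ apart. Condition (A.11) confines them to $\mathcal N$ intervals of length $C\Delta$. It therefore holds for at most $C\mathcal N(1+a\Delta/|y|)$ values of $u$. Consequently
$$\sum_u\Pr(E_u)\le C\Pr(|\eta'|>y_*)\,(1+a\Delta/|y|)\,E\mathcal N\le C|y|^{-p}(1+a\Delta/|y|).\qquad\square$$

### 6.2 Appendix B: Proof of Theorem 2.2

We begin with part (1). Extend the errors to an i.i.d. sequence on $\mathbb Z$. The restrictions on $\omega$ and $\nu$ give $1/a\le\delta\le1/6$, $\nu\sqrt a\ge6$ and $a\ge\alpha^*/(8d)$.

**Step 1.** *False alarms.* An alarm at $i$ implies
$$|\bar D_n(i)|>\nu/2,\qquad V_n(i)<\delta|\bar D_n(i)|.\tag{A.12}$$
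If $i$ is at distance at least $\alpha$ from every change point, the means cancel in (2.3). It is thus enough to bound the probability that (A.12) holds somewhere when $X_i=\varepsilon_i$.

Cover the indices by at most $2dn/\alpha$ progressions $\{i_0+dh:0\le h<a\}$, and fix one of them. Put
$$Z_t(h)=e^{h/a}\Big(\sum_{l=1}^ae^{l/a}\Big)D_n^{(t)}(i_0+dh).$$
This is (A.10) with $\eta_u=\varepsilon_{i_0+du-t}$, so $Z_0,\dots,Z_{d-1}$ are independent copies of $Z$. The multiplier is at least $a$ and is common to all $t$. By (A.12), the average $\bar Z$ of the $Z_t(h)$ at an alarm satisfies $|\bar Z|>a\nu/2$ and $\max_t|Z_t(h)-\bar Z|\le\delta|\bar Z|$.

Let $y_k=(a\nu/2)(1+\delta)^k$ for $k\ge0$. If $y_k\le|\bar Z|<y_{k+1}$, every $Z_t(h)$ is within $3\delta y_k$ of $\operatorname{sign}(\bar Z)y_k$. Since $\sqrt a\le3\delta y_k\le y_k/2$, Lemma 3 applies. By independence, the probability of an alarm in the progression is at most
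$$C\sum_{k\ge0}\big\{ay_k^{-p}\delta+e^{-y_k^2/(Ca)}\big\}^d\le C\big\{(a^{1-p}\nu^{-p})^d\delta^{d-1}+e^{-\nu^2a/C}\big\}.$$
Here we used $\sum_k(1+\delta)^{-kpd}\le2/\delta$ and $y_k^2/a\ge(\nu^2a/4)(1+2k\delta)\ge\nu^2a/4+k$. Summing over the progressions gives the first two terms of $\epsilon_n$.

**Step 2.** *The pulses.* Suppose that, for all $k$ and $t$,
$$|D_n^{(t)}(z_k)-ED_n^{(t)}(z_k)|\le\frac{\delta\nu}{16}=\frac{\omega}{16\sqrt a}.\tag{A.13}$$
Each filter has $2a$ coefficients of size at most $e/a$. By (A.9) and a union bound, (A.13) fails with probability at most the last term of $\epsilon_n$.

Under (A.13), $V_n(z_k)/\delta\le\nu/8$ and $|\bar D_n(z_k)|\ge7\beta_k/8$. Hence
$$T_n(z_k)=\frac{c_n}{|\bar D_n(z_k)|+c_n}<\frac12 .\tag{A.14}$$
Outside an event of probability $\epsilon_n$, therefore, every $z_k$ is an alarm and all alarms lie in the intervals $(z_k-\alpha,z_k+\alpha)$. Since $\alpha^*\ge4\alpha$, each interval yields exactly one group, and $\hat K=K$.

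With the additive numerator of Remark 2, an alarm still implies (A.12), and (A.13) gives $T_n(z_k)\le5/11$. This proves that remark.

**Step 3.** *The locations.* Work on the event just described. Fix $z=z_k$ and $\beta=\beta_k$, and assume without loss of generality that the jump is positive. We have $T_n(i)\ge c_n/(|\bar D_n(i)|+c_n)$ for every $i$. Together with (A.14), this shows that $|\bar D_n(\hat z_k)|\ge\bar D_n(z)$.

The filter $\bar D_n$ is a weighted mean of $\alpha$ differences at lag $\alpha$, each with weight at least $1/(e\alpha)$. At $z+j$ with $|j|<\alpha$, exactly $|j|$ of these differences fail to straddle the change. Thus
$$\bar D_n(z+j)=\beta H(j)+\xi(z+j),\qquad H(0)=1,\qquad 0\le H(j)\le1-\frac{|j|}{e\alpha},$$
where $\xi$ is the same filter applied to the errors. For $j=\hat z_k-z$ it follows that
$$|\xi(z+j)-\xi(z)|\ge\frac{\beta|j|}{e\alpha}.\tag{A.15}$$
Indeed, this is immediate if $\bar D_n(z+j)\ge\bar D_n(z)$. Otherwise $\bar D_n(z+j)\le-\bar D_n(z)$, and the left side is at least $2\bar D_n(z)-\beta\ge3\beta/4$.

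The coefficients of $\bar D_n$, extended by zero, have total variation at most $C/\alpha$. Summation by parts gives $\xi(i)=\sum_lv_l\Sigma_{i+l}$, where $\Sigma_u-\Sigma_{u-1}=\varepsilon_u$ and $\sum_l|v_l|\le C/\alpha$. The inequalities of Minkowski, Doob and Marcinkiewicz–Zygmund then yield, for $N>0$,
$$\Big\|\max_{|j|\le N}|\xi(z+j)-\xi(z)|\Big\|_{p'}\le C_{p'}\frac{\sqrt N}\alpha .$$
So (A.15) holds for some $N/2<|j|\le N$ with probability at most $C_{p'}(\beta^2N)^{-p'/2}$. Summing over $N=2^lx/\beta^2$, $l\ge1$, and then over $k$, proves part (1).

We now prove part (2). Put $m=2\alpha^*$. Let $W$ have the columns $w_j$ of (2.1), and let $A=\{y:\Phi(y)<\tau\}$. Take $\beta=\nu U$. By a union bound, one of the at most $2r+1$ indices near $z$ is an alarm with probability at least $\gamma=1/(4r+2)$. The mean in its window is $\nu Us$ for some $s\in\{0,1\}^m$, so Lemma 1 applies.

Under the mean zero, there are $\lfloor n/m\rfloor\ge n/(2m)$ disjoint windows. They produce alarms independently, each with probability at least $C^{-1}\gamma^{1+d(p+1)/2}q^d\rho^{1-d}$. Since $(n/m)q^d\rho^{1-d}\ge\Lambda_d/C$, part (2) follows. $\square$

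### 6.3 Appendix C: Proofs of Theorems 2.1 and 3.1

For fixed $\nu$, (2.5) shows that $\alpha^*/n^{\theta_d}\to\infty$ is equivalent to $\Lambda_d\to0$. Condition (3.1) is also equivalent to $\Lambda_d\to0$, because
$$\Lambda_d=\frac n{(\alpha^*)^{1+d(p-2)/2}}\,(\nu^2\alpha^*)^{-\{d(p+1)-1\}/2}.$$

Suppose that $\Lambda_d\to0$ and that $\bar K$ is fixed. Choose $\omega\to\infty$ with $\omega^{d-1}\Lambda_d\to0$ and $\omega\le\nu\sqrt a/6$. The first and third terms of $\epsilon_n$ tend to zero. The second tends to zero in Theorem 2.1 because $\alpha^*$ exceeds a power of $n$, and in Theorem 3.1 if $C_0\ge2C$. Theorem 2.2(1) now gives Theorem 2.1(1) and the positive statements of Theorem 3.1.

In Theorem 2.1(3), the spacing condition gives $\omega^{d-1}\Lambda_d\to0$, and the second term of $\epsilon_n$ again vanishes. Also $\bar Ke^{-\omega^2/C}\to0$ and $\bar K(\alpha^*)^{1-p/2}\omega^{-p}\le\omega^{-p}\to0$. Apply Theorem 2.2(1) with $x$ a large multiple of $\bar K^{2/p'}$.

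For necessity, fix a law of Student type. For large $n$, the pulse property gives the hypothesis of Theorem 2.2(2) with $r=0$, and optimal estimation gives it with some fixed $r$. Under either goal, the probability of no alarm tends to one when $K=0$. Hence $\Lambda_d\to0$. $\square$

### 6.4 Appendix D: Proof of Proposition 2.1

The coefficient of $X_{i+j}$ in $\alpha_n^2\tilde D_n(i)$ is $j+1$ for $0\le j<\alpha_n$. It is $3\alpha_n-2j-2$ for $\alpha_n\le j<2\alpha_n$, and $j+1-3\alpha_n$ for $2\alpha_n\le j<3\alpha_n$.

Suppose that $\alpha^*/n^{1/p}\to\infty$. Take $\alpha_n=2\lfloor\alpha^*/8\rfloor$ and $c_n=\nu/4$. On a block of $\alpha_n$ indices, summation by parts bounds $|\tilde D_n-E\tilde D_n|$ by $C/\alpha_n$ times the largest absolute partial sum of $4\alpha_n$ errors. Since $n\alpha_n^{-p}\to0$, (A.9) and a union bound give $\max_i|\tilde D_n(i)-E\tilde D_n(i)|=o_p(1)$.

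Thus $T_n^\circ=1+o_p(1)$ uniformly over windows without a change. At $z_k$, the numerator filter has mean zero and the denominator filter has absolute mean $\{3/4+o(1)\}\beta_k$. Hence $T_n^\circ(z_k)\le1/4+o_p(1)$, which proves the pulse property.

Conversely, assume the pulse property. At a change of size $\nu$, the denominator filter has bounded first absolute moment, and its absolute value must exceed $c_n$ with probability tending to one. Therefore $c_n=O(1)$.

Now take the mean zero and fix $i$. Each $X_{i+j}$ with $\alpha_n/2\le j<\alpha_n$ is absent from the numerator of (2.2). It has a coefficient of size at least $1/(2\alpha_n)$ in the denominator. Let $E_j$ be the event that:

- $|\varepsilon_{i+j}|>M\alpha_n$, and no other error in the window exceeds $M\alpha_n$ in absolute value;
- the numerator filter, and the denominator filter without the term $\varepsilon_{i+j}$, are both at most $C_1$ in absolute value.

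Choose first $C_1$ and then $M$ as large constants. Independence, Chebyshev's inequality and the tail bounds give $\Pr(E_j)\ge\frac12\Pr(|\varepsilon|>M\alpha_n)$. On $E_j$ we have $T_n^\circ(i)\le(C_1+c_n)/(M/2-C_1)<1/2$.

The $\alpha_n/2$ events $E_j$ are disjoint. By the lower bound on $f$, the index $i$ is therefore an alarm with probability at least a constant multiple of $\alpha_n^{1-p}$. There are at least $n/(10\alpha_n)$ disjoint windows, so the absence of alarms forces $n\alpha_n^{-p}\to0$. Since $\alpha^*\ge\alpha_n$, the result follows. $\square$

### 6.5 Appendix E: Proof of Theorem 4.1

For part (1), use $m$, $W$ and $A$ as in Appendix B. The point mass at zero belongs to $\mathcal F_p$. For large $n$, consistency under this law gives $0\notin A$ and $\nu Ws\in A$ for some $s\in\{0,1\}^m$.

Let $d_0$ be the rank of $W$, so that $1\le d_0\le\min(d,m)$. Choose $d_0$ columns spanning the largest $d_0$-dimensional volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence $\nu Ws=Wx$ for a nonzero $x\in[-m,m]^m$ with at most $d_0$ nonzero entries.

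Define an error law by placing mass $\phi=m^{-p}/(2d_0)$ at $x_j$ and at $-x_j$ for each nonzero entry, adding masses when values coincide. Put the remaining mass at zero. This law belongs to $\mathcal F_p$.

Under the mean zero, consider a stretch of $2m$ observations. There are at least $m$ distinct ways to place $x$ in it with zeros elsewhere. Each produces an alarm and has probability at least $\phi^{d_0}(1-m^{-p})^{2m}\ge\phi^{d_0}/4$. There are at least $n/(4m)$ disjoint stretches, so
$$\Pr(\text{no alarm})\le\exp(-n\phi^{d_0}/16).$$
Consistency therefore requires $n(2d_0m^p)^{-d_0}\to0$. For fixed $d$ this gives $nm^{-dp}\to0$. In general it gives $n\le(2m^{p+1})^d\le(\alpha^*)^{(p+2)d}$ for large $n$.

For part (2), put $\kappa'=\kappa/(2+2\kappa)$ and $d=\lceil8\log n/(\kappa'\log\alpha^*)\rceil$. For large $n$ we have $d\le\log n$, and so $a\ge(\alpha^*)^{\kappa'}$. Use the filters (2.3), the threshold $1/2$ and
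$$T_n(i)=\frac{\nu/2}{|\operatorname{median}_tD_n^{(t)}(i)|+\nu/2}.$$
By Chebyshev's inequality, each filter deviates from its mean by $\nu/2$ or more with probability at most $C/(\nu^2a)$, where now $C$ depends only on $p$. By independence, the probability that at least half of the filters do so at a given $i$ is, for large $n$, at most
$$2^d\{C/(\nu^2a)\}^{d/2}\le a^{-d/4}\le n^{-2}.$$
With probability at least $1-1/n$, this happens at no index. Then every change point is an alarm, and no index at distance at least $\alpha$ from all change points is an alarm. The grouping rule of Section 2.2 gives $\hat K=K$. $\square$
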